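# The Approximation Threshold of Categorical Association Rules on N Records Is $N^{(d-1)/(2d-1)}$ in Fixed Dimension d, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing a set of values for each of $d$ categorical attributes so that the resulting rule covers at most $M$ of the $N$ records of a database, and as many positive records as possible. Fujisawa, Hamuro, Katoh, Tokuyama and Yada proved NP-hardness for $d=2$ and asked for better approximation ratios. For every fixed $d\ge2$, we give a deterministic polynomial-time algorithm with ratio $O(N^{(d-1)/(2d-1)})$, and prove that no smaller exponent is possible unless P = NP. The algorithm rests on a sharp lower bound for the largest weight of a box in a signed table. For two attributes the optimal exponent is therefore $1/3$, unless P = NP. Under the same assumption, it is $1/4$ if no pair of values is repeated, and $1/2$ for maximizing entropy gain or interclass variance.

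## 1 Introduction

An optimized association rule describes a group of records in which a target attribute is often positive [6]. In direct mail, for example, one wants a simple description of at most $M$ customers that includes many buyers. Fujisawa et al. [5] studied this problem for two categorical attributes, where a rule is a product $U_1\times U_2$ of sets of values. They proved NP-hardness and obtained good solutions on sales data by rounding a semidefinite programming (SDP) relaxation. Their first two tasks for future research concern the approximation ratio, and the extension to entropy gain and interclass variance.

They related the problem to the densest $k$-subgraph problem, which can now be approximated within $O(n^{1/4+\varepsilon})$ on $n$ vertices [2]. That algorithm handles a bound on the number of chosen values, however, and not on the number of covered records. The closest earlier lower bound is due to Tan [9], who proved $n^{1-\varepsilon}$ hardness for maximum-weight bicliques with signed weights by placing the vertices of a graph on the diagonal of a matrix. Our reductions from independent set use this encoding for $d=2$ and extend it to $d$ attributes.

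We measure the ratio by the size of the input, namely the number $N$ of records. The ratios $M$ and $O(N/M)$ are easy to achieve, and together they give $O(\sqrt N)$. We know of no better earlier bound in terms of $N$. Table 1 lists our main results.

**Table 1.** For each exponent $\gamma$, ratio $O(N^\gamma)$ is achievable in polynomial time, and ratio $N^{\gamma-\varepsilon}$ is not unless P = NP. The number $d\ge2$ is fixed.

| objective | attributes | exponent |
|---|---|---|
| hit, with support at most $M$ | $d$ | $(d-1)/(2d-1)$ |
| the same, with at most one record per cell | 2 | $1/4$ |
| hit minus $\theta\cdot$support, for fixed rational $0<\theta<1$ | $d$ | $(d-1)/d$ |
| entropy gain or interclass variance | 2 | $1/2$ |

The lower bounds are short reductions. The main work is the matching algorithm for the first row. Its guarantee holds even against the best arbitrary set of cells, and in that form it is tight up to a constant factor without any complexity assumption. We also determine the effect of allowing the algorithm to exceed $M$.

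The algorithm fixes some attributes, samples the values of all remaining attributes but one, and optimizes the last. Optimizing the last attribute is the idea of Lemma 2 of [5]. Random choices followed by such an optimization also underlie the Bohnenblust–Hille inequality [3], which yields a box of large *absolute* weight. We need a box of large *positive* weight when negative entries dominate. For this we choose the fixed attributes by a minimality argument, in the spirit of the sunflower lemma [4].

## 2 Problem Formulation

Fix $d\ge2$. Constants in asymptotic notation may depend on $d$ and on other fixed parameters. The input lists $N$ records, each with categorical attributes $A_1,\dots,A_d$ and a positive or negative target.

A *cell* is an element of $\mathrm{dom}(A_1)\times\dots\times\mathrm{dom}(A_d)$. Cell $t$ contains $s_t$ records, of which $h_t$ are positive. For any function $a$ on cells and any set $R$ of cells, write $a(R)=\sum_{t\in R}a_t$. We call $s(R)$ the *support* and $h(R)$ the *hit* of $R$. A *box* is a set $U_1\times\dots\times U_d$ with $U_i\subseteq\mathrm{dom}(A_i)$. Given an integer $1\le M\le N$, the problem is

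$$P_d:\quad\text{maximize } h(X)\quad\text{subject to } s(X)\le M,\ \ X\text{ a box}.$$

Problem $P$ of [5] is $P_2$. Let OPT be the optimal value, and let SEG be the optimal value when $X$ may be any set of cells. Then $\mathrm{OPT}\le\mathrm{SEG}\le M$. An algorithm has *ratio* $\rho$ if it always returns a feasible solution of value at least $1/\rho$ times the optimum. Put
$$\gamma_d=\frac{d-1}{2d-1}.$$

Zuckerman [10], derandomizing Håstad [7], proved that approximating the maximum independent set within $n^{1-\delta}$ is NP-hard for every $\delta>0$. We use the following consequence, where $\alpha(G)$ denotes the independence number.

**Fact 1.** *Let $\varepsilon>0$ and $\delta=\varepsilon/3$. If a polynomial-time algorithm finds an independent set of size $\Omega(n^{\varepsilon-\delta})$ in every $n$-vertex graph with $\alpha(G)\ge n^{1-\delta}$, then P = NP.*

Indeed, for large $n$, the better of its output and a single vertex has ratio $n^{1-\delta}$. Whenever we apply Fact 1, we take $\delta=\varepsilon/3$ and assume $\alpha(G)\ge n^{1-\delta}$.

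Given a graph $G$ on $[n]=\{1,\dots,n\}$, let $A_1,\dots,A_{d-1}$ have domain $[n]$, and let $A_d$ have domain $[n]^{d-1}$. Each $v\in[n]^{d-1}$ defines a *diagonal cell* $(v_1,\dots,v_{d-1};v)$. A *conflict cell* is obtained from a diagonal cell by replacing one of its first $d-1$ entries with a neighbor in $G$, leaving the last entry $v$ unchanged.

There are $n^{d-1}$ diagonal cells and at most $(d-1)n^d$ conflict cells. For a box $X$, let $k(X)$ and $e(X)$ count its diagonal and conflict cells. The next lemma is unaffected by adding new values to the domains.

**Lemma 1.**

*(a) Some box $X$, using no new values, has $k(X)=\alpha(G)^{d-1}$ and $e(X)=0$.*

*(b) From any box $X$ one can compute an independent set $C$ with $|C|^{d-1}\ge k(X)-e(X)$.*

*(c) If $d=2$ and $k(X)>0$, one can compute an independent set of size at least $k(X)^2/(k(X)+e(X))$.*

*Proof.* For (a), take $C\times\dots\times C\times C^{d-1}$ for a maximum independent set $C$.

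For (b), let $T$ be the set of all $v$ whose diagonal cell lies in $X$. Let $T_i=\{v_i:v\in T\}$, and let $C_i$ be the set of isolated vertices of $G[T_i]$. If $v\in T$ and $v_i\notin C_i$, then $v_i$ has a neighbor in $T_i$, so $X$ contains a conflict cell with last entry $v$. Distinct $v$ give distinct cells. Hence $k(X)-e(X)\le\prod_i|C_i|$, and we take the largest $C_i$.

For (c), the graph $G[T]$ has $k(X)$ vertices and at most $e(X)/2$ edges. The claim is Turán's bound, which the minimum-degree greedy algorithm attains. ∎

**Theorem 1.** *Fix a rational $b\in[0,1)$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm for $P_d$ always returns a box $X$ with*
$$s(X)\le N^bM\qquad\text{and}\qquad h(X)\ge \mathrm{OPT}/N^{(1-b)\gamma_d-\varepsilon}.$$
*In particular, ratio $N^{\gamma_d-\varepsilon}$ is NP-hard to achieve.*

*Proof.* Put $M=n^{d-1}$ and $N=\lceil(2d\,n^{2d-1})^{1/(1-b)}\rceil$. Give each diagonal cell one positive record, and each conflict cell $\lfloor N^bM\rfloor+1$ negative records. This uses at most $2d\,n^{2d-1}N^b\le N$ records. Put the remaining records, all negative, in a cell with new values.

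By Lemma 1(a), $\mathrm{OPT}\ge n^{(d-1)(1-\delta)}$. The returned box contains no conflict cell, because of its support bound. Since $N^{(1-b)\gamma_d}=O(n^{d-1})$ and $N\ge n^{d-1}$, it satisfies
$$k(X)=h(X)=\Omega\big(n^{(d-1)(\varepsilon-\delta)}\big).$$
Apply Lemma 1(b) and Fact 1. ∎

For $d=2$ these instances have domains of size $n+1$ and $\mathrm{OPT}=\alpha(G)$. Thus the guarantee of [2] cannot be extended to $P_2$ unless P = NP.

## 3 Approximation Algorithm

The SDP relaxation of [5] cannot serve as our upper bound. It counts cell $(i,j)$ with coefficient $(z_0+z_i)\cdot(z_0+z_j)/4$, for unit vectors $z_0,z_i,z_j$. This coefficient is $1$ when the vectors coincide, and $-1/8$ when they are at mutual angles of $120^\circ$. Take $N$ records in distinct rows and columns, with $N/9$ of them positive, and let $M=1$. Use the first configuration for positive records and the second for negative ones. The relaxed support is $0$ and the relaxed hit is $N/9$, whereas $\mathrm{OPT}=1$.

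We compare with SEG instead, and first study tables of signed weights. Let $a$ be a rational function on cells, given by a list of its nonzero values, with positive and negative parts $a^+,a^-\ge0$. Call $a$ *admissible* if each of its positive values is at least $1$.

For a nonempty set $I\subseteq[d]$, the *$I$-fiber* $F_I(t)$ consists of the cells that agree with $t$ outside $I$. For each $I$, these fibers partition the table.

**Lemma 2.** *Let $a$ be admissible, $r\ge1$ an integer, $F$ an $I$-fiber, and $\ell\in I$. Let $T\subseteq F$ be a set of cells of positive weight such that*
$$a^-(F_J(t))\le r^{|J|}/2^d\qquad(t\in T,\ \ \emptyset\ne J\subseteq I\setminus\{\ell\}).$$
*Then a box $X$ with $a(X)\ge a(T)/(2r^{|I|-1})$ can be found in deterministic polynomial time.*

*Proof.* Keep each value of each attribute in $I\setminus\{\ell\}$ independently with probability $1/r$. Let $Y\subseteq F$ be the resulting box, and let $Y_v$ be its slice with $A_\ell=v$. The union $X$ of the slices of positive weight is a box.

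The number $x_v=a(T\cap Y_v)$ is either $0$ or at least $1$. In both cases,
$$\max\{a(Y_v),0\}\ge x_v\,(1-a^-(Y_v)).$$
Summing over $v$ gives
$$a(X)\ge\Phi:=\sum_{t\in T}a_t\,\mathbf 1[t\in Y]\,\big(1-a^-(Y_{t_\ell})\big).$$

A cell $t\in T$ lies in $Y$ with probability $r^{1-|I|}$. Condition on this event. Any other cell $u\in F$ with $u_\ell=t_\ell$ differs from $t$ in exactly a nonempty set $J\subseteq I\setminus\{\ell\}$ of attributes. It belongs to $F_J(t)$, and it lies in $Y$ with conditional probability $r^{-|J|}$. Since $a^-_t=0$,
$$\mathbb E\big[a^-(Y_{t_\ell})\mid t\in Y\big]\le\sum_Jr^{-|J|}a^-(F_J(t))\le\tfrac12 .$$
Therefore $\mathbb E\Phi\ge a(T)/(2r^{|I|-1})$.

Finally, $\Phi$ is a polynomial in the indicators of the kept values, with at most one term for each ordered pair of nonzero cells. The method of conditional expectations finds a choice with $\Phi\ge\mathbb E\Phi$. ∎

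The next lemma is the main step.

**Lemma 3.** *Let $a$ be admissible, with total positive weight $H>0$ and total negative weight at most $r^d$ in absolute value, where $r\ge1$ is an integer. Put $K=2^{d+1}$. Then a box $X$ with*
$$a(X)\ge\frac{H}{2K^3r^{d-1}}$$
*can be found in deterministic polynomial time.*

*Proof.* Put $\tau_j=Hr^{j-d}/K^2$. Call an $I$-fiber $F$

- *heavy* if $a^+(F)\ge\tau_{|I|}$;
- *poor* if $a^-(F)>(Kr^d/H)\,a^+(F)$.

For each $I$, the poor $I$-fibers have total positive weight at most $H/K$. Call a cell *good* if it has positive weight and lies in no poor fiber. There are fewer than $2^d$ sets $I$, so the good cells have total weight at least $H/2$.

The whole table is a heavy $[d]$-fiber. For each good cell $t$ we can therefore choose an inclusion-minimal nonempty set $I(t)$ such that $F_{I(t)}(t)$ is heavy. Some set $I$ is chosen by good cells of total weight at least $H/K$. These cells lie in heavy $I$-fibers, of which there are at most $H/\tau_{|I|}$. Hence one $I$-fiber $F$ contains a set $T$ of these cells with
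$$a(T)\ge\tau_{|I|}/K=Hr^{|I|-d}/K^3.$$

Let $t\in T$ and $\emptyset\ne J\subsetneq I$. The fiber $F_J(t)$ is not poor, and by minimality it is not heavy. Thus
$$a^-(F_J(t))\le (Kr^d/H)\,\tau_{|J|}=r^{|J|}/K.$$
Lemma 2, with any $\ell\in I$, gives the required box. Only fibers through nonzero cells have to be examined, so the running time is polynomial. ∎

Two further lemmas connect signed weights with the support constraint.

**Lemma 4.** *Given $L>0$, any box $X$ can be partitioned in polynomial time into at most $1+3d\,s(X)/L$ boxes, each of which is a single cell or has support at most $L$.*

*Proof.* In round $i=1,\dots,d$, cut each current piece $Y$ with $s(Y)>L$ into its slices along $A_i$. Then merge these slices as long as two resulting parts both have support at most $L/2$. This leaves at most $1+2s(Y)/L\le3s(Y)/L$ parts.

The pieces cut in one round are disjoint, so each round creates at most $3s(X)/L$ pieces. A piece whose support exceeds $L$ at the end has been restricted to a single value in every round, so it is a cell. ∎

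**Lemma 5.** *Let $R$ be a set of cells with $s(R)\le M$ and $\sigma=h(R)>0$, and let $\rho,\beta\ge1$ be rational. One can compute an admissible $a$ with the following properties.*

*(a) Its total positive weight is at least $\sigma/2$, and $a^-_t\le s_t/(2\rho\beta)$ for every $t$.*

*(b) Given a box $X$ with $a(X)\ge c\sigma/\rho$, where $0<c\le1/(6d)$, one can find in polynomial time a box with support at most $\beta M$ and hit at least $c\sigma/(2\rho)$.*

*Proof.* Put $\lambda=\sigma/(4\rho\beta M)$ and $R'=\{t\in R:h_t\ge\max(1,2\lambda s_t)\}$. Define
$$a_t=\begin{cases}h_t&\text{if }t\in R',\\-2\lambda s_t&\text{otherwise.}\end{cases}$$
We have $h(R\setminus R')\le2\lambda M\le\sigma/2$. Together with $\sigma\le M$, this proves (a).

Let $h'$ equal $h$ on $R'$ and $0$ elsewhere. Then $a_t\le2(h'_t-\lambda s_t)$ for every cell. With $x=s(X)/(\beta M)$, we obtain
$$h'(X)\ge\frac{a(X)}2+\lambda s(X)\ge\frac{c\sigma}{2\rho}+\frac{\sigma x}{4\rho}\ge\frac{c\sigma}{2\rho}(1+3dx).$$
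Apply Lemma 4 with $L=\beta M$. Some piece $Y$ has $h'(Y)\ge c\sigma/(2\rho)>0$. If $Y$ is a single cell, that cell belongs to $R$, so $s(Y)\le M$. Otherwise $s(Y)\le\beta M$ by Lemma 4. ∎

**Algorithm 1:** The input includes a rational $\beta\in[1,N]$. For $P_d$ itself, take $\beta=1$.

1. Compute a set $R$ of cells attaining SEG by the knapsack dynamic program. This takes polynomial time because $M\le N$. If $\mathrm{SEG}=0$, return the empty box.
2. Put $r=\lceil(N/\beta)^{1/(2d-1)}\rceil$ and $\rho=r^{d-1}$, and form the weights $a$ of Lemma 5.
3. Find a box by Lemma 3, and return the box obtained from it by Lemma 5(b).

**Theorem 2.** *Algorithm 1 runs in deterministic polynomial time and returns a box $X$ with $s(X)\le\beta M$ and*
$$h(X)\ge\frac{\mathrm{SEG}}{8^{d+2}\,r^{d-1}}=\Omega\!\left(\frac{\mathrm{SEG}}{(N/\beta)^{\gamma_d}}\right).$$
*In particular, $P_d$ can be approximated within $O(N^{\gamma_d})$.*

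*Proof.* By Lemma 5(a), $\sum_ta^-_t\le N/(2\rho\beta)\le r^d$. Lemma 3 therefore gives a box of weight at least $\mathrm{SEG}/(4K^3\rho)$. Apply Lemma 5(b) with $c=1/(4K^3)$, and note that $8K^3=8^{d+2}$. ∎

For $\beta=\lfloor N^b\rfloor$, the exponent matches Theorem 1. The comparison with SEG is also tight up to a constant factor. Take $G$ complete and $b=0$ in the proof of Theorem 1. Then $\mathrm{OPT}=1$ by Lemma 1, while $\mathrm{SEG}=n^{d-1}=\Omega(N^{\gamma_d})$. Thus the worst-case loss from requiring a segmentation to be a box is $\Theta(N^{\gamma_d})$.

## 4 Restricted Instances and Other Objective Functions

We first bound the number of records in a cell. For $d=2$, we call the values of $A_1$ rows and those of $A_2$ columns.

**Theorem 3.** *If $s_t\le w$ for all cells, where $w\ge1$, then $P_2$ can be approximated within $O((Nw)^{1/4})$ in polynomial time. For fixed rational $b\in[0,1/3]$ and $\varepsilon>0$, ratio $(Nw)^{1/4}N^{-\varepsilon}$ is NP-hard to achieve when $w=\lfloor N^b\rfloor$.*

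*Proof.* Suppose first that every row has support at most $\Delta$, where $\Delta\ge1$. Let $R$ be a set of cells with $s(R)\le M$ and $h(R)>0$. Use Lemma 5 with $\beta=1$ and $\rho=r=\lceil\sqrt{2\Delta}\rceil$. In every row, $a^-$ sums to at most $\Delta/(2r)\le r/4$.

Lemma 2 now applies with $I=\{1,2\}$, $\ell=1$, and $T$ the set of all cells of positive weight. It gives a box of weight at least $h(R)/(4r)$. Lemma 5(b), with $c=1/12$, gives a feasible box of hit $\Omega(h(R)/\sqrt\Delta)$. The same holds for columns.

For a general table, put $N_j=N/4^j$ and $\Delta_j=2\sqrt{N_jw}$. Let $Q_0$ be the whole table. Let $Q_{j+1}$ be the subtable formed by the rows and columns of $Q_j$ whose support within $Q_j$ exceeds $\Delta_j$. By induction $s(Q_j)\le N_j$, because
$$s(Q_{j+1})\le w\,(N_j/\Delta_j)^2=N_{j+1}.$$

For each $j$ with $N_j\ge1$, the set $Q_j\setminus Q_{j+1}$ is covered by two subtables: the discarded rows of $Q_j$ and its discarded columns. Together these subtables contain every record. Let $R$ attain SEG, and apply the first case to the part of $R$ in each subtable. If $B$ is the largest hit obtained, then
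$$\mathrm{SEG}=O\Big(B\sum_j\sqrt{\Delta_j}\Big)=O\big(B(Nw)^{1/4}\big).$$

For the lower bound, put $N=\lceil n^{2/(1-b)}\rceil$ and $M=n$. Then $N=\Theta(n^2w)$ and $w=O(n)$. Give each diagonal cell one positive record and each conflict cell $w$ negative records. This uses at most $n^2w\le N$ records. Give each remaining record a negative target and its own new row and column.

The assumed ratio is $O(\sqrt{nw}\,n^{-\varepsilon})$. Hence the returned box has $k=\Omega(n^{\varepsilon-\delta}\sqrt{n/w})$ diagonal cells and $e\le n/w$ conflict cells. By Lemma 1(c), we find an independent set of size at least
$$\tfrac12\min\{k,\ k^2w/n\}=\Omega(n^{\varepsilon-\delta}).$$
Apply Fact 1. ∎

We next prescribe the size of $M$. The *balanced biclique problem* asks for the largest $t$ and a copy of $K_{t,t}$ in a bipartite graph with $n$ vertices on each side. Manurangsi [8] proved that it has no polynomial-time $n^{1-\delta}$-approximation for any $\delta>0$, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

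**Theorem 4.** *Fix a rational $m\in(0,1)$ and put $\eta=\min\{m,1/3,1-m\}$. Instances of $P_2$ with $M=\lfloor N^m\rfloor$ can be approximated within $O(N^\eta)$ in polynomial time. Suppose that ratio $N^{\eta-\varepsilon}$ is achievable on them in polynomial time for some $\varepsilon>0$.*

*(a) If $m\le1/3$, then P = NP.*

*(b) If $m>1/3$, then the balanced biclique problem has a polynomial-time $n^{1-\delta}$-approximation for some $\delta>0$.*

*Proof.* The best feasible single cell has ratio $M$. Applying Lemma 4 to the whole table with $L=M$, and taking the best feasible piece, gives ratio $O(N/M)$, since no feasible box contains a cell of support above $M$. Together with Theorem 2, this proves the upper bound.

For both lower bounds put $N=\lceil(2n)^{1/\eta}\rceil$. Then $M\ge n$, and the assumed ratio is $O(n^{1-\varepsilon})$. We reach exactly $N$ records by adding negative records with new values.

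For (a), give each diagonal cell one positive record and each conflict cell $M+1$ negative records. This uses at most $n^2(M+1)\le N$ records. Lemma 1(a), Lemma 1(b) and Fact 1 finish the proof.

For (b), put $\delta=\varepsilon/4$. We may assume that the bipartite graph has a balanced biclique of side at least $n^{1-\delta}$, since otherwise a single edge suffices. Its two sides index the rows and columns. Put
$$D=\min\{n,\lfloor M/n\rfloor\},\qquad L=\lfloor M/(nD)\rfloor.$$
Partition the residues modulo $n$ into at most $2n/D$ sets of size at most $D$. Each set defines a *band*, consisting of the cells $(i,j)$ with $i+j$ in that set.

For each band, form an instance with $L$ positive records on each edge in the band, and $nL$ negative records on every non-edge of the graph. This uses at most $n^3L$ records. If $D<n$, then $L=1$ and $n^3\le N$. If $D=n$, then $n^3L\le nM\le N$.

There are at most $nDL\le M$ positive records, so every biclique is feasible. Some band contains at least $n^{1-2\delta}D/2$ edges of the large biclique. For that band, the algorithm returns a box $U_1\times U_2$ with $\kappa D$ band edges, where $\kappa=\Omega(n^{\varepsilon-2\delta})=\Omega(n^{2\delta})$. A row or column has at most $D$ band cells, so
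$$|U_1|,|U_2|\ge\kappa\qquad\text{and}\qquad|U_1||U_2|\ge\kappa D.$$

The box contains at most $M/(nL)\le2D$ non-edges. Its $\lfloor\kappa/4\rfloor$ rows with the fewest non-edges contain at most $\kappa D/(2|U_1|)\le|U_2|/2$ of them. Deleting the affected columns leaves a biclique with both sides at least $\lfloor\kappa/4\rfloor$. This exceeds $n^\delta$ for large $n$. ∎

We now drop the support constraint. The first objective is the linear gain used for numeric attributes in [6]. The case $d=2$ of the following lower bound is essentially Tan's [9].

**Theorem 5.** *Fix a rational $\theta\in(0,1)$. Maximizing $h(X)-\theta s(X)$ over boxes can be approximated within $O(N^{1-1/d})$ in polynomial time. For every $\varepsilon>0$, ratio $N^{1-1/d-\varepsilon}$ is NP-hard to achieve.*

*Proof.* Let $q$ be the denominator of $\theta$. Then $a=q(h-\theta s)$ is integral, hence admissible. If it has no positive value, return the empty box. Otherwise apply Lemma 3 with $r=\lceil(qN)^{1/d}\rceil$. No box has weight above $H$, so the ratio is $O(r^{d-1})$.

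For the lower bound we may assume $\varepsilon<1/2$. Give each diagonal cell one positive record and each conflict cell $\lceil1/\theta\rceil$ negative records. Then $N=O(n^d)$, the optimum is at least $(1-\theta)\alpha(G)^{d-1}$, and every box has gain at most $k(X)-e(X)$. The returned box thus has $k(X)-e(X)=\Omega(n^{(d-1)(\varepsilon-\delta)})$. Apply Lemma 1(b) and Fact 1. ∎

Finally, let $d=2$, and let $p$ be the fraction of positive records. By symmetry, and ignoring a trivial case, assume $0<p\le1/2$. For a set $R$ of cells put $f(R)=s(R)\,\varphi(h(R)/s(R))$, with $f(R)=0$ if $s(R)=0$. The *interclass variance* and the *entropy gain* of a split $(X,\bar X)$ equal $(f(X)+f(\bar X))/N$ for, respectively,
$$\varphi(x)=(x-p)^2\qquad\text{and}\qquad\varphi(x)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}.$$
The second function satisfies
$$\frac{(x-p)^2}{2\max\{p,x\}}\le\varphi(x)\le\frac{2(x-p)^2}{p}.\tag{1}$$
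The left inequality follows from $\varphi(p)=\varphi'(p)=0$ and $\varphi''(y)\ge1/y$. The right one follows from $\ln y\le y-1$ and $p\le1/2$.

**Theorem 6.** *For two attributes, the best split by a box under either objective can be approximated within $O(\sqrt N)$ in polynomial time. For every $\varepsilon>0$, ratio $N^{1/2-\varepsilon}$ is NP-hard to achieve, even when $p=1/2$.*

*Proof.* By convexity, $f$ is subadditive on disjoint sets. The complement of a box is a disjoint union of two boxes. Hence, up to a factor of $3$ and constructively in both directions, the problem is to maximize $f$ over boxes.

Let $X^*$ maximize $f$, and put $s^*=s(X^*)$ and $a=h-ps$. We may assume $f(X^*)>0$. Since $X^*$ has at most $s^*$ nonempty cells, some single cell has $f$-value at least $f(X^*)/s^*$.

Alon and Naor [1] give a deterministic polynomial-time algorithm that finds a box $X$ with $|a(X)|\ge c\max_Y|a(Y)|$. Here $Y$ ranges over boxes, and $c>0$ is an absolute constant. For variance,
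$$f(X)\ge a(X)^2/N\ge c^2f(X^*)\,s^*/N.$$
For entropy, (1) and $\max\{ps(X),h(X)\}\le pN$ give
$$f(X)\ge\frac{a(X)^2}{2pN}\ge\frac{c^2s^*}{4N}f(X^*).$$
The better of the two candidates has ratio at most $\min\{s^*,4N/(c^2s^*)\}\le2\sqrt N/c$.

For the lower bound we may assume $\varepsilon<1/2$. Give each diagonal cell one positive record, and each conflict cell one positive and one negative record. Add a cell with new values that holds $n^2$ positive and $n^2+n$ negative records. Then $p=1/2$ and $N\le4n^2$. For both objectives, $f$ is within constant factors of $g=(2h-s)^2/s$.

A box containing the added cell has $g\le n^2/(2n^2)=1/2$. Any other box of positive support has $g=k^2/(k+2e)$, where $k$ and $e$ count its diagonal and conflict cells. Thus $\max g\ge\alpha(G)$, and the assumed algorithm yields a box with $g=\Omega(n^{\varepsilon-\delta})$. For large $n$ this box avoids the added cell. Apply Lemma 1(c) and Fact 1. ∎

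## 5 Conclusion

Assuming P ≠ NP, we have determined the optimal approximation exponent, in terms of the number of records, for the problem of [5] and for its extension to any fixed number of attributes. These are worst-case results. They do not conflict with the experiments of [5], where $M\ge N/16$ and Lemma 4 already gives a constant ratio.

Three questions remain.

(1) Can the lower bound of Theorem 4(b) be based on P ≠ NP alone?

(2) What is the optimal exponent of $P_d$ for $d\ge3$ when each cell holds at most one record?

(3) What are the optimal exponents for entropy gain and interclass variance when $d\ge3$? The upper bound of Theorem 6 uses an algorithm that is specific to matrices.

## References

1. N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, *SIAM Journal on Computing*, 35 (2006), 787–803.
2. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, *Proc. 42nd ACM Symposium on Theory of Computing*, 201–210, 2010.
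3. H. F. Bohnenblust and E. Hille, On the absolute convergence of Dirichlet series, *Annals of Mathematics*, 32 (1931), 600–622.
4. P. Erdős and R. Rado, Intersection theorems for systems of sets, *Journal of the London Mathematical Society*, 35 (1960), 85–90.
5. K. Fujisawa, Y. Hamuro, N. Katoh, T. Tokuyama and K. Yada, Approximation of optimal two-dimensional association rules for categorical attributes using semidefinite programming, *Proc. Discovery Science*, Springer, 1999.
6. T. Fukuda, Y. Morimoto, S. Morishita and T. Tokuyama, Data mining using two-dimensional optimized association rules: scheme, algorithms, and visualization, *Proc. ACM SIGMOD Conference on Management of Data*, 13–23, 1996.
7. J. Håstad, Clique is hard to approximate within $n^{1-\varepsilon}$, *Acta Mathematica*, 182 (1999), 105–142.
8. P. Manurangsi, Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis, *Algorithms*, 11 (2018), article 10.
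9. J. Tan, Inapproximability of maximum weighted edge biclique and its applications, *Proc. Theory and Applications of Models of Computation*, Springer, 2008; arXiv:0704.0468.
10. D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing*, 3 (2007), 103–128.
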